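\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,indentfirst}
\usepackage{tcolorbox}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\DeclareMathOperator{\ksd}{KSD}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\tk}{\tilde{\kappa}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem*{remark}{Remark}
\newtheorem{assumption}{Assumption}
\tcolorboxenvironment{assumption}{colback=gray!5!white,colframe=gray!75!black}

\title{An Elementary Proof of the Separability of\\ Kernel Stein Discrepancy on Riemannian Manifolds}
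\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Comparing a distribution with a model known only up to normalization is a recurring task in the statistics of manifold-valued data. For this task, Qu and Vemuri constructed a kernel Stein discrepancy (KSD) on complete Riemannian manifolds. They proved that it separates the target and detects weak convergence, among all distributions on a compact manifold and under an $L^2$ bound on a general one. Their proof uses kernel embeddings of Schwartz distributions, elliptic regularity, and a density theorem for the weighted Laplacian. In this paper, we prove both results without these tools. One convolution in the ambient space replaces the kernel by arbitrary test functions, and one convolution in a chart identifies the distribution. The statements on convergence then follow by taking subsequences. The argument also needs fewer hypotheses. A $C^1$ density suffices in the compact case, and a locally Lipschitz target is separated from every distribution, singular or not, that integrates the square root of the diagonal of the Stein kernel.
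\end{abstract}

\section{Introduction}

Directions, orthonormal frames, subspaces and covariance matrices are common types of data in science and engineering, and each of them takes values in a Riemannian manifold. The usual probability models on these spaces, such as the Fisher, Bingham and Riemannian Gaussian families, have normalizing constants that are expensive to evaluate. It is therefore useful to measure the fit of a model in a way that does not involve this constant.

The \emph{kernel Stein discrepancy} (KSD) \cite{CSG,GM,LLJ} is such a measure. Its use as a loss function rests on two properties: it should vanish only at the target, and it should be small only near the target. Qu and Vemuri \cite[Thms.~3.4 and 3.5]{QV} established these properties on Riemannian manifolds. {\it The objective of this paper is a short and elementary proof of their two theorems.}

\subsection{Context}

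A KSD is built from a reproducing kernel Hilbert space (RKHS) $\cH$ and an operator $\mathcal{S}_P$ that turns elements of $\cH$ into functions with mean zero under the target $P$. One sets
\[
\ksd(P,Q):=\sup\{Q(\mathcal{S}_Pf): \Vert f\Vert_{\cH}\leq 1\}.
\]
The KSD \emph{separates} $P$ from a class of distributions if $\ksd(P,Q)=0$ forces $Q=P$ within that class. It \emph{detects weak convergence} if $\ksd(P,Q_n)\to0$ forces $Q_n$ to converge weakly to $P$.

\subsubsection{Separability on \texorpdfstring{$\R^d$}{Rd}}

The first separation results \cite{CSG,LLJ} compare the scores of $P$ and $Q$, so they require $Q$ to have a differentiable density.

In \cite[Thm.~3]{BSGM}, Barp et al.\ removed this requirement. They show that a vanishing KSD forces the Schwartz distribution $(\nabla\log p)Q-\nabla Q$ to vanish, and conclude that $Q=P$. For translation-invariant kernels, the first step rests on a theorem of Simon-Gabriel and Sch\"olkopf \cite[Thm.~17]{SS}, which extends the Fourier criterion for characteristic kernels \cite{SGFSL} to the space $\mathscr{D}^1_{L^1}$ of integrable distributions.

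In \cite{WKD}, Wynne et al.\ proved separation on Hilbert spaces by combining a Fourier representation of the KSD with the theory of equations for measures.

\subsubsection{Existing results on manifolds}

In \cite{BOPG}, Barp et al.\ treated compact manifolds, using a second order operator and kernels whose RKHS is a Sobolev space. In \cite{XM}, Xu and Matsuda worked in local coordinates, and in \cite{QFV}, Qu et al.\ worked on Lie groups. The last two papers assume that $Q$ has a regular density.

In \cite{QV}, Qu and Vemuri allowed any complete manifold, and any sufficiently smooth characteristic translation-invariant kernel restricted from an ambient Euclidean space. Their proof, the only one of these theorems known to us, has three parts.
\begin{enumerate}
\item[(i)] They show that the Stein functional belongs to $\mathscr{D}^1_{L^1}$, viewed as the dual of $C^1_b$ under a special topology, and apply \cite[Thm.~17]{SS}.
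\item[(ii)] On a compact manifold, they solve $\Delta\zeta+g(\nabla\log p,\nabla\zeta)=\eta$ in a Sobolev space, and apply the Sobolev embedding and Hahn--Banach theorems.
\item[(iii)] On a complete manifold, they use the density of the range of this operator in the centered $L^2(P)$ space. This is \cite[Thm.~3.4]{QV22}, part of a theory built on self-adjoint extensions.
\end{enumerate}

\subsection{Our work and contributions}

We contribute the following. {\it Appendix \ref{proofs} contains the proofs.}
\begin{itemize}
\item {\it An elementary proof:} Lemma \ref{lem-kernel} replaces (i). It works directly from the definition of a characteristic kernel, with no Fourier analysis and no duality theory. Lemma \ref{lem-local} replaces both (ii) and (iii) by mollification and Gr\"onwall's inequality in a chart, so that no Stein equation has to be solved. Each lemma has a proof of two short paragraphs.

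\item {\it Weaker hypotheses:} Thms.~\ref{compact} and \ref{noncompact} contain the theorems of \cite{QV} with the same numbers. Both follow from Thm.~\ref{separation}, which also separates $P$ from distributions without densities on non-compact manifolds. That question was left for future work in \cite[\S3.3]{QV}.
\end{itemize}

Several ingredients are not ours. The operator, the closed form and Stein's identity are from \cite{QV}, and we rederive the last two for completeness. The plan of passing through a first order equation for $Q$, the Euclidean counterpart of the bound \eqref{coercive}, and the use of subsequences all appear in \cite{BSGM}. The statement of Lemma \ref{lem-kernel} is contained in \cite[Thm.~17]{SS}, and smoothing by convolution is a classical device of distribution theory. Facts like Lemma \ref{lem-local} are well known in the theory of differentiable measures \cite{Bog}. What we add is a direct proof of each lemma, and the observation that together they settle the problem on every manifold.

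\section{Mathematical Background}

This section fixes notation and states the two facts on kernels that we quote. Apart from these, we use only textbook analysis and geometry, for which we refer to \cite{Bil,EG,Lee}.

\paragraph{Notation} Throughout, $(M,g)$ is a Riemannian manifold without boundary of dimension $d\geq1$, with distance $\rho$ and volume measure $\Omega$. The set of Borel probability measures on $M$ is $\cP(M)$, weak convergence is written $Q_n\Rightarrow Q$, and $\nu(f):=\int f\,d\nu$. We write $Q\in L^2(P)$ if $Q\ll P$ and $\Vert Q\Vert_P:=\Vert dQ/dP\Vert_{L^2(P)}$ is finite.

A kernel $\kappa$ is a real, symmetric, positive semi-definite function. Its RKHS is $\cH_\kappa$, and $\kappa_z:=\kappa(z,\cdot)$. The class $C^{(1,1)}$ consists of kernels with continuous derivatives of order at most one in each argument. A kernel on $\R^n$ is \emph{translation-invariant} if $\kappa(x,y)$ depends only on $x-y$. A bounded kernel is \emph{characteristic} if distinct probability measures $\mu$ have distinct \emph{mean embeddings} $y\mapsto\int\kappa(z,y)\mu(dz)$.

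\medskip
The first fact \cite[Lems.~4.33, 4.34 and Cor.~4.36]{SC} represents derivatives as inner products.

\begin{theorem}\label{derivative}
Let $\kappa\in C^{(1,1)}(\R^n)$ be a kernel. Then every feature map of $\kappa$ is $C^1$, and $\cH_\kappa$ is a separable space of $C^1$ functions. Moreover, $(\partial_j\kappa)_z:=\frac{\partial}{\partial z^j}\kappa_z$ lies in $\cH_\kappa$, and $\partial_jf(z)=\langle f,(\partial_j\kappa)_z\rangle$ for all $f\in\cH_\kappa$.
\end{theorem}

The entries of the Gram matrix $G$ of $\kappa_z,(\partial_1\kappa)_z,\dots,(\partial_n\kappa)_z$ are thus the values of $\kappa$ and its derivatives at $(z,z)$. If $\kappa$ is translation-invariant, then \emph{$G$ does not depend on $z$}. In that case each $f\in\cH_\kappa$ is bounded and has a bounded gradient.

The second fact \cite[Part I, \S5]{Aro} describes the RKHS of a restricted kernel.

\begin{theorem}\label{restriction}
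Let $\kappa$ be a kernel on $\R^n$, let $\psi:M\to\R^n$ be injective, and let $\tk(x,y):=\kappa(\psi(x),\psi(y))$. Then $f\mapsto f\circ\psi$ maps the closed unit ball of $\cH_\kappa$ onto that of $\cH_{\tk}$.
\end{theorem}

\section{KSD on Riemannian Manifolds}

\subsection{Stein operator on Riemannian Manifolds}

We work in the setting of \cite{QV}. The following four assumptions hold in all theorems below.

\begin{assumption}
$M$ is connected and complete.
\end{assumption}

Completeness will be used only for Stein's identity.

\begin{assumption}
$P=p\,\Omega\in\cP(M)$, where $p$ is positive and locally Lipschitz.
\end{assumption}

By Rademacher's theorem, $\log p$ is differentiable outside an $\Omega$-null set. As in \cite{QV}, its derivatives are defined to be $0$ on that set. They are then locally bounded Borel functions, defined at every point.

\begin{assumption}\label{ass-kernel}
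$\tk(x,y)=\kappa(\psi(x),\psi(y))$, where $\psi:M\to\R^{d'}$ is a smooth embedding and $\kappa\in C^{(1,1)}(\R^{d'})$ is a characteristic translation-invariant kernel.
\end{assumption}

The Gaussian and inverse multi-quadric kernels are examples. The proof in \cite[\S A.3]{QV} uses the same smoothness of $\kappa$. The remark at the end of Appendix \ref{proofs} shows that it is enough to assume it for $\tk$.

\begin{assumption}\label{ass-span}
$D^1,\dots,D^m$ are smooth vector fields that span every tangent space of $M$.
\end{assumption}

\begin{tcolorbox}[colback=gray!5!white,colframe=gray!75!black,title=The Stein operator of Qu and Vemuri]
\begin{definition}
Put $s_l:=D^l\log p+\Div D^l$. For $h\in C^1(M)$ and $\vec h\in C^1(M)^m$, let
\[
\cT^l_ph:=D^lh+s_lh=\Div(hD^l)+hD^l\log p,\qquad \cT_p\vec h:=\sum_{l=1}^m\cT_p^lh_l .
\]
\end{definition}
\end{tcolorbox}

\subsection{KSD and its closed form}

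\begin{definition}
The \emph{Stein kernel} is $\tk_p(x,y):=\sum_l\cT^l_{p(x)}\cT^l_{p(y)}\tk(x,y)$, where the subscript indicates the variable acted on. Let $\cP_p$ be the set of $Q\in\cP(M)$ under which $\sqrt{\tk_p(x,x)}$ is integrable. For $Q\in\cP_p$, set
\[
\ksd(P,Q):=\sup\big\{Q(\cT_p\vec h):\vec h\in\cH_{\tk}^m,\ \Vert\vec h\Vert_{\cH_{\tk}^m}\leq1\big\}.
\]
\end{definition}

Every distribution in Thms.~\ref{compact} and \ref{noncompact} will turn out to lie in $\cP_p$. To compute the supremum, write $v_l:=d\psi(D^l):M\to\R^{d'}$ and define $\vec\phi:M\to\cH_\kappa^m$ by
\begin{equation}\label{feature}
\phi_l(x):=s_l(x)\,\kappa_{\psi(x)}+\sum_{j=1}^{d'}v_l^j(x)\,(\partial_j\kappa)_{\psi(x)}.
\end{equation}
By the chain rule and Thm.~\ref{derivative}, $\cT^l_p(f\circ\psi)(x)=\langle f,\phi_l(x)\rangle$ for $f\in\cH_\kappa$. Applying this in each variable gives $\tk_p(x,y)=\langle\vec\phi(x),\vec\phi(y)\rangle$. For $Q\in\cP_p$, the Bochner integral $Q(\vec\phi)$ therefore exists, and $Q[\cT_p(\vec f\circ\psi)]=\langle\vec f,Q(\vec\phi)\rangle$. Maximizing over the unit ball and using Thm.~\ref{restriction}, we obtain:

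\begin{theorem}[Closed form]\label{closed}
For $Q\in\cP_p$, we have $\ksd^2(P,Q)=\Vert Q(\vec\phi)\Vert^2=(Q\times Q)(\tk_p)$.
\end{theorem}

\begin{theorem}[Stein's identity]\label{identity}
If $P\in\cP_p$ and each $|D^l|$ is $P$-integrable, then $\ksd(P,P)=0$.
\end{theorem}

\subsection{Separability of KSD}

The core of the paper is the converse of Stein's identity.

\begin{theorem}[Separation]\label{separation}
If $Q\in\cP_p$ and $\ksd(P,Q)=0$, then $Q=P$.
\end{theorem}

The proof first shows that $Q(\cT_p^lh)=0$ for all $h\in C_c^\infty(M)$. After that the problem is local. In a chart, these identities say that $Q$ has the same logarithmic derivative as $P$, so $Q$ is a multiple of $P$ there. This is why neither the decay of $p$ nor the shape of $\psi(M)$ needs to be analyzed.

A continuous non-negative function on a compact metric space, with a single zero, tends to $0$ exactly along the sequences that converge to that zero. Applying this principle to $\ksd(P,\cdot)$ gives the two theorems of Qu and Vemuri.

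\begin{theorem}[Compact manifolds]\label{compact}
Let $M$ be compact and $p\in C^1(M)$. Then for every sequence $Q_n\in\cP(M)$,
\[
Q_n\Rightarrow P\iff\ksd(P,Q_n)\to0 .
\]
\end{theorem}

This contains \cite[Thm.~3.4]{QV}, which assumes $p\in C^{s+1}(M)$ with $s>d/2$.

\begin{theorem}[Complete manifolds]\label{noncompact}
Let $\tk_p(x,x)$ and $|D^1|,\dots,|D^m|$ be $P$-integrable.
\begin{enumerate}
\item If $Q\in L^2(P)$, then $Q=P\iff\ksd(P,Q)=0$.
\item If $Q_n\in L^2(P)$ and $\sup_n\Vert Q_n\Vert_P<\infty$, then $Q_n\Rightarrow P\iff\ksd(P,Q_n)\to0$.
\end{enumerate}
\end{theorem}

This contains \cite[Thm.~3.5]{QV}, which asks in addition that all of $D^l\log p$, $|D^l|$ and $|d\psi(D^l)|$ be integrable under $P$, $Q$ and $Q_n$.

Absolute continuity of $Q$ was imposed in \cite{QV} out of concern that the KSD might vanish at a distribution charging the set where $p$ is not differentiable. Thm.~\ref{separation} shows that this does not happen in $\cP_p$.

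\begin{example}
On the sphere, the Riemannian Gaussian density $p\propto\exp(-\rho^2(x,\bar x)/2\sigma^2)$ is Lipschitz, but it is not differentiable at $-\bar x$. The Stein kernel is bounded, so $\cP_p=\cP(M)$. Hence $\ksd(P,Q)=0\iff Q=P$ for every distribution $Q$, including those with an atom at $-\bar x$.
\end{example}

\begin{thebibliography}{99}

\bibitem{Aro} N.~Aronszajn. Theory of reproducing kernels. \emph{Trans. Amer. Math. Soc.}, 68:337--404, 1950.

\bibitem{BOPG} A.~Barp, C.~J. Oates, E.~Porcu, and M.~Girolami. A Riemann--Stein kernel method. \emph{Bernoulli}, 28(4):2181--2208, 2022.

\bibitem{BSGM} A.~Barp, C.-J. Simon-Gabriel, M.~Girolami, and L.~Mackey. Targeted separation and convergence with kernel discrepancies. \emph{J. Mach. Learn. Res.}, 25:1--50, 2024.

\bibitem{Bil} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, 2nd edition, 1999.

\bibitem{Bog} V.~I. Bogachev. \emph{Differentiable Measures and the Malliavin Calculus}. American Mathematical Society, 2010.

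\bibitem{CSG} K.~Chwialkowski, H.~Strathmann, and A.~Gretton. A kernel test of goodness of fit. In \emph{ICML}, 2016.

\bibitem{EG} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem{GM} J.~Gorham and L.~Mackey. Measuring sample quality with kernels. In \emph{ICML}, 2017.

\bibitem{Lee} J.~M. Lee. \emph{Introduction to Smooth Manifolds}. Springer, 2nd edition, 2013.

\bibitem{LLJ} Q.~Liu, J.~D. Lee, and M.~I. Jordan. A kernelized Stein discrepancy for goodness-of-fit tests. In \emph{ICML}, 2016.

\bibitem{QFV} X.~Qu, X.~Fan, and B.~C. Vemuri. Kernel Stein discrepancy on Lie groups: theory and applications. arXiv:2305.12551.

\bibitem{QV22} X.~Qu and B.~C. Vemuri. A framework for improving the characterization scope of Stein's method on Riemannian manifolds. arXiv:2209.08424.

\bibitem{QV} X.~Qu and B.~C. Vemuri. Theory and applications of kernel Stein discrepancy on Riemannian manifolds. arXiv:2501.00695, version of September 2025.

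\bibitem{SS} C.-J. Simon-Gabriel and B.~Sch\"olkopf. Kernel distribution embeddings: universal kernels, characteristic kernels and kernel metrics on distributions. \emph{J. Mach. Learn. Res.}, 19(44):1--29, 2018.

\bibitem{SGFSL} B.~K. Sriperumbudur, A.~Gretton, K.~Fukumizu, B.~Sch\"olkopf, and G.~R.~G. Lanckriet. Hilbert space embeddings and metrics on probability measures. \emph{J. Mach. Learn. Res.}, 11:1517--1561, 2010.

\bibitem{SC} I.~Steinwart and A.~Christmann. \emph{Support Vector Machines}. Springer, 2008.

\bibitem{WKD} G.~Wynne, M.~J. Kasprzak, and A.~B. Duncan. A Fourier representation of kernel Stein discrepancy with application to goodness-of-fit tests for measures on infinite dimensional Hilbert spaces. arXiv:2206.04552.

\bibitem{XM} W.~Xu and T.~Matsuda. Interpretable Stein goodness-of-fit tests on Riemannian manifolds. In \emph{ICML}, 2021.

\end{thebibliography}

\appendix

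\section{Proofs of Theorems}\label{proofs}

\subsection{Proof of theorem \ref{identity}}

\begin{proof}
We use the classical cutoff argument of Gaffney. Given $\vec f\in\cH_\kappa^m$, the vector field $X:=p\sum_l(f_l\circ\psi)D^l$ is locally Lipschitz, and $\Div X=p\,\langle\vec f,\vec\phi\rangle$ almost everywhere. Since the $f_l$ are bounded, the hypotheses make $|X|$ and $\Div X$ integrable under $\Omega$. Fix $o\in M$. The function $\chi_R:=\max\{0,1-\rho(o,\cdot)/R\}$ is $1/R$-Lipschitz, and it has compact support because $M$ is complete. Hence $\int\Div(\chi_RX)\,d\Omega=0$, and so
\[
\Big|\int\chi_R\Div X\,d\Omega\Big|=\Big|\int g(\nabla\chi_R,X)\,d\Omega\Big|\leq\frac1R\int|X|\,d\Omega .
\]
Letting $R\to\infty$ gives $\langle\vec f,P(\vec\phi)\rangle=0$. Thus $P(\vec\phi)=0$.
\end{proof}

\subsection{Proof of theorem \ref{separation}}

The first lemma passes from the kernel to test functions.

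\begin{lemma}\label{lem-kernel}
Let $\kappa$ be as in Assumption \ref{ass-kernel}, let $\nu_0,\dots,\nu_{d'}$ be finite signed measures on $\R^{d'}$, and put $L(f):=\nu_0(f)+\sum_{j\geq1}\nu_j(\partial_jf)$. If $L(\kappa_y)=0$ for all $y\in\R^{d'}$, then $L(f)=0$ for all $f\in C_c^\infty(\R^{d'})$.
\end{lemma}

\begin{proof}
Fix $f$ and let $u(z):=L(f(\cdot-z))$. This function is continuous, and it is Lebesgue integrable by Tonelli's theorem. The substitution $t=x-z$ and translation invariance give
\[
\int\kappa(z,y)f(x-z)\,dz=\int f(t)\,\kappa(x,y+t)\,dt .
\]
Apply $L$ to both sides in the variable $x$. Since $\kappa$ and its first derivatives are bounded and $f\in C_c^\infty$, we may differentiate under the integrals and use Fubini's theorem. We get
\begin{equation}\label{zero}
\int\kappa(z,y)\,u(z)\,dz=\int f(t)\,L(\kappa_{y+t})\,dt=0\qquad\text{for all }y .
\end{equation}

For $a\in\R^{d'}$, let $u_a:=u(\cdot+a)-u$. Then $\int u_a\,dz=0$, and \eqref{zero} at $y+a$ and at $y$ gives $\int\kappa(z,y)u_a(z)\,dz=0$ for all $y$. If $u_a\not\equiv0$, its positive and negative parts, divided by their common integral, are two distinct probability densities with the same mean embedding. This is impossible because $\kappa$ is characteristic. So $u_a\equiv0$ for every $a$, that is, $u$ is constant. An integrable constant is zero, and hence $L(f)=u(0)=0$.
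\end{proof}

The second lemma recovers a measure from its logarithmic derivative.

\begin{lemma}\label{lem-local}
Let $w>0$ be locally Lipschitz on $\R^d$, and let $b:\R^d\to\R^d$ be a locally bounded Borel map with $b=\nabla\log w$ Lebesgue-a.e. If a finite measure $\mu\geq0$ satisfies
\begin{equation}\label{weak}
\mu(\nabla h+hb)=0\qquad\text{for all }h\in C_c^\infty(\R^d),
\end{equation}
then $\mu=c\,w\,dx$ for some constant $c\geq0$.
\end{lemma}

\begin{proof}
For $0<\epsilon\leq1$, let $\eta_\epsilon\geq0$ be a smooth mollifier supported in the ball of radius $\epsilon$, and let $q_\epsilon(z):=\int\eta_\epsilon(z-x)\mu(dx)$. Taking $h=\eta_\epsilon(z-\cdot)$ in \eqref{weak} gives
\[
\nabla q_\epsilon(z)=\int\eta_\epsilon(z-x)\,b(x)\,\mu(dx).
\]
On any ball $B$ we therefore have $|\nabla q_\epsilon|\leq Cq_\epsilon$, where $C$ bounds $|b|$ within distance $1$ of $B$. Gr\"onwall's inequality along line segments yields
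\[
\sup_Bq_\epsilon\leq e^{C\diam B}\inf_Bq_\epsilon\leq e^{C\diam B}\,\mu(\R^d)/\vol(B).
\]
Thus $q_\epsilon$ and $\nabla q_\epsilon$ are bounded on each ball, uniformly in $\epsilon$.

By the Arzel\`a--Ascoli theorem, along some sequence $\epsilon\to0$ the $q_\epsilon$ converge locally uniformly to a locally Lipschitz function $q$. Since $q_\epsilon\,dx$ converges weakly to $\mu$, we have $\mu=q\,dx$. Integration by parts in \eqref{weak} now gives $\nabla q=qb=q\nabla\log w$ a.e. The locally Lipschitz function $q/w$ then has zero gradient a.e., so it is constant.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{separation}]
\emph{Step 1: $s_l$ and $v_l$ are $Q$-integrable.} Suppose that $\alpha_0\kappa_0+\sum_j\alpha_j(\partial_j\kappa)_0=0$. Lemma \ref{lem-kernel} with $\nu_j=\alpha_j\delta_0$ gives $\alpha_0f(0)+\sum_j\alpha_j\partial_jf(0)=0$ for all $f\in C_c^\infty(\R^{d'})$, so all the $\alpha_j$ vanish. The Gram matrix $G$ is therefore positive definite. If $\lambda>0$ is its least eigenvalue, then \eqref{feature} gives
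\begin{equation}\label{coercive}
\lambda\big(s_l(x)^2+|v_l(x)|^2\big)\leq\Vert\phi_l(x)\Vert^2\leq\tk_p(x,x).
\end{equation}
The claim follows because $Q\in\cP_p$.

\emph{Step 2: $Q(\cT_p^lh)=0$ for all $h\in C_c^\infty(M)$ and all $l$.} By Step 1, the functional $L(f):=Q[\cT_p^l(f\circ\psi)]$ has the form required in Lemma \ref{lem-kernel}, with the pushforward measures $\nu_0=\psi_*(s_lQ)$ and $\nu_j=\psi_*(v_l^jQ)$. It vanishes on $\cH_\kappa$ because $\ksd(P,Q)=0$, so it vanishes on $C_c^\infty(\R^{d'})$. Every $h\in C_c^\infty(M)$ equals $f\circ\psi$ for some $f\in C_c^\infty(\R^{d'})$: extend $h\circ\psi^{-1}$ smoothly to an open neighborhood $W$ of $\psi(M)$ \cite[Lem.~5.34]{Lee}, and multiply by a function in $C_c^\infty(W)$ that equals $1$ on $\psi(\supp h)$.

\emph{Step 3: $Q=P$.} By Assumption \ref{ass-span}, each point lies in a chart $U\cong\R^d$ on which $d$ of the fields $D^l$ form a frame. In this chart $P|_U=w\,dx$ with $w:=p\sqrt{\det g}$. Fix $i$ and write $\partial_i=\sum_la_lD^l$ with $a_l\in C^\infty(U)$. For $h\in C_c^\infty(U)$, we have at every point of $U$
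\[
\sum_l\cT_p^l(ha_l)=\Div(h\partial_i)+h\,\partial_i\log p=\partial_ih+hb_i,\qquad b_i:=\partial_i\log p+\partial_i\log\sqrt{\det g}.
\]
By Step 2, the measure $Q|_U$ satisfies \eqref{weak}, and Lemma \ref{lem-local} gives $Q|_U=c_UP|_U$. Overlapping charts have the same constant, because $P$ charges every non-empty open set. As $M$ is connected, $Q=cP$ for a single constant $c$. Comparing total masses gives $c=1$.
\end{proof}

\subsection{Proof of theorems \ref{compact} and \ref{noncompact}}

\begin{proof}
In Thm.~\ref{compact}, $\tk_p$ is continuous on the compact space $M\times M$, so $\cP_p=\cP(M)$, and the $|D^l|$ are bounded. In Thm.~\ref{noncompact}, every distribution in $L^2(P)$ lies in $\cP_p$ by the Cauchy--Schwarz inequality. In both cases, Thms.~\ref{identity} and \ref{separation} show that $P$ is the unique zero of $\ksd(P,\cdot)$ in $\cP_p$. This proves part 1 of Thm.~\ref{noncompact}.

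For the statements on sequences, it suffices to show that every subsequence has a further subsequence along which
\begin{equation}\label{subsequence}
Q_n\Rightarrow Q\quad\text{and}\quad\ksd(P,Q_n)\to\ksd(P,Q)\qquad\text{for some }Q\in\cP_p .
\end{equation}
Indeed, if either $Q_n\Rightarrow P$ or $\ksd(P,Q_n)\to0$, then every such $Q$ equals $P$. The other convergence then holds along a subsequence of every subsequence, and hence along the whole sequence.

\emph{Compact case.} By Prokhorov's theorem, $Q_n\Rightarrow Q$ along a further subsequence. Then $Q_n\times Q_n\Rightarrow Q\times Q$ \cite[Thm.~2.8]{Bil}. Since $\tk_p$ is continuous, \eqref{subsequence} follows from Thm.~\ref{closed}.

\emph{Complete case.} Let $A:=\sup_n\Vert Q_n\Vert_P$. Along a further subsequence, $dQ_n/dP$ converges weakly in $L^2(P)$ to some $r$. Then $r\geq0$ and $P(r)=1$, so $Q:=rP$ is a distribution in $L^2(P)$. We have $Q_n(h)\to Q(h)$ for all $h\in L^2(P)$, and in particular $Q_n\Rightarrow Q$. Let $(e_k)$ be an orthonormal basis of $\cH_\kappa^m$ and put $h_k:=\langle e_k,\vec\phi\rangle$. Then
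\[
Q_n(h_k)^2\leq A^2P(h_k^2),\qquad \sum_kP(h_k^2)=\int\tk_p(x,x)\,P(dx)<\infty .
\]
By Thm.~\ref{closed}, Parseval's identity and dominated convergence for series,
\[
\ksd^2(P,Q_n)=\sum_kQ_n(h_k)^2\longrightarrow\sum_kQ(h_k)^2=\ksd^2(P,Q).\qedhere
\]
\end{proof}

\begin{remark}[On Assumption \ref{ass-kernel}]
Assumption 3 of \cite{QV} can be read as requiring only $\tk\in C^{(1,1)}(M)$. This case reduces to ours. Let $V\subset\R^{d'}$ be the span of all tangent vectors of $\psi(M)$. Since $M$ is connected, we may translate $\psi$ so that $\psi(M)\subset V$. The restriction of $\kappa$ to $V$ is characteristic and translation-invariant, so we may replace $\R^{d'}$ by $V$ once we know that $z\mapsto\kappa_z$ is $C^1$ on $V$.

To see this, choose smooth curves $\gamma_j$ in $\psi(M)$ whose initial velocities form a basis of $V$. Then $z(t):=\sum_j\gamma_j(t_j)$ gives local coordinates on $V$ near $t=0$. Each $t_j\mapsto\kappa_{\gamma_j(t_j)}$ is a feature map of a $C^{(1,1)}$ kernel, so it is $C^1$ by Thm.~\ref{derivative}. The translations $\tau_z:\kappa_y\mapsto\kappa_{y+z}$ are unitary on $\cH_\kappa$. They are strongly continuous in $z\in V$, because $\Vert\kappa_{z(t)}-\kappa_{z(0)}\Vert\leq\sum_j\Vert\kappa_{\gamma_j(t_j)}-\kappa_{\gamma_j(0)}\Vert$. Hence $t\mapsto\kappa_{z(t)}$ has the continuous partial derivatives $\tau_{z(t)-\gamma_j(t_j)}\frac{d}{dt_j}\kappa_{\gamma_j(t_j)}$. So $z\mapsto\kappa_z$ is $C^1$ near $z(0)$, and by translation on all of $V$.
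\end{remark}

\end{document}
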